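# Minimax calibration and resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a forecaster of binary observations can keep the errors of calibration and resolution when nothing is assumed about the observations. For two test functions the answer is an area law. Under mild conditions there is an explicit constant $A$ such that the smallest convex region of a given shape to which the pair of errors can be confined for $N$ rounds has area $(A+o(1))N$, whatever the shape. For resolution, the lower bound $AN$ holds for every $N$, and the law gives the asymptotic minimax error in every norm. We also show that the worst-case constant in Vovk's bound for the K29\* algorithm is not minimax for any universal kernel, and we find the asymptotically best constant for resolution with wide kernels.

## 1 Introduction

We study probability forecasting as a game. On round $n$ Reality presents a datum $x_n$ and Forecaster announces a probability $p_n$. Reality, who is bound by no statistical assumptions, then announces $y_n\in\{0,1\}$. The forecasts are judged by the errors $\sum_n(y_n-p_n)f(p_n,x_n)$. A test function $f$ of the forecast measures calibration, and a test function of the datum measures resolution (now often called multiaccuracy). If the test functions are collected into a feature mapping $\Phi$ with values in a Hilbert space, the errors form the vector
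$$R_N:=\sum_{n=1}^N(y_n-p_n)\Phi(p_n,x_n).$$
Vovk [18] proved that his K29\* algorithm guarantees
$$\|R_N\|^2\le\sum_{n=1}^N p_n(1-p_n)\|\Phi(p_n,x_n)\|^2,\tag{1}$$
and that Reality can always enforce the opposite inequality. These two results do not say how small $R_N$ can be made, since the right-hand side of (1) depends on Forecaster's own moves. That is the question of this paper.

Later work on kernel forecasting [3, 4, 14] carries the algorithm to new settings, with worst-case bounds of the same form, proportional to $\sqrt N\sup\|\Phi\|$. In the other direction, Ji and Gu [9], improving on Qiao and Zheng [15], showed that the test functions $1$ and $p$ already force an error of order $\sqrt N$, even on randomized forecasters. These results give the order of growth in $N$. We are interested in the constant and in how it depends on the test functions, which to our knowledge has not been determined.

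For two test functions only area matters (Corollary 1). For example, the errors for $1$ and $p$ can be kept in suitable intervals of lengths $a\sqrt N$ and $b\sqrt N$ for large $N$ if $ab>1/12$, and cannot if $ab<1/12$. Theorems 2–4 concern kernels of arbitrary rank. They show that the worst-case constant in (1) can be improved for all the usual kernels, sometimes by an arbitrarily large factor.

Our algorithms choose forecasts by the root-finding step of defensive forecasting [19] (see also [10]), applied to non-quadratic potentials. The main potential comes from the anisotropic curve-shortening flow [5, 6]. The link between games and this flow is due to Kohn and Serfaty [11], who started from a balancing game of Spencer [17], and Appendix A follows the pattern of their verification arguments. Curvature flows have since been used for online vector balancing [7] and for a sharp time horizon in mathematical finance [12]. In our game the speed of the flow can be discontinuous in the direction and can vanish on whole arcs. We therefore prove the lower bounds by convex geometry, without using a smooth flow.

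## 2 The curve-shortening algorithm

We use the perfect-information protocol of [18], with a data space $\mathbf X$:

> FOR $n=1,2,\dots$:
> Reality I announces $x_n\in\mathbf X$; Forecaster announces $p_n\in[0,1]$; Reality II announces $y_n\in\{0,1\}$.

Throughout, $\Phi:[0,1]\times\mathbf X\to\mathcal H$ is continuous in its first argument and $c:=\sup\|\Phi\|<\infty$. The *value* $V_N$ is the infimum of the numbers $r$ such that Forecaster, knowing $N$, can ensure $\|R_N\|\le r$.

Call a forecast $p$ *safe* for a continuous function $S:[0,1]\to\mathbb R$ if $(y-p)S(p)\le0$ for both $y\in\{0,1\}$. This means that $S(p)=0$, or $p=0$ and $S(0)\le0$, or $p=1$ and $S(1)\ge0$. The safe forecasts form a non-empty compact set.

**Lemma 1.** *Let $s\in\mathcal H$, let $\phi:[0,1]\to\mathcal H$ and $u:\mathcal H\to\mathbb R$ be continuous, and let $p$ be safe for*
$$S(p):=u\bigl(s+(1-p)\phi(p)\bigr)-u\bigl(s-p\phi(p)\bigr).\tag{2}$$
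*Suppose that $u$ is $C^2$ near the segment joining the two points in (2), and that $\nabla^2u[\phi(p),\phi(p)]\le M$ on this segment. Then, for both $y$,*
$$u\bigl(s+(y-p)\phi(p)\bigr)\le u(s)+\tfrac12p(1-p)M.$$

**Proof.** Put $k(t):=u(s+t\phi(p))$. Then $k(y-p)=pk(1-p)+(1-p)k(-p)+(y-p)S(p)$. Drop the last term and use $k(t)\le k(0)+tk'(0)+Mt^2/2$. ∎

For $u=\frac12\|\cdot\|^2$ and $s=R_{n-1}$, (2) is the function $\langle R_{n-1},\Phi\rangle+(\frac12-p)\|\Phi\|^2$ used by K29\*, and the lemma gives (1).

In the rest of this section and in §3 we take $\mathcal H=\mathbb R^2$, so there are two test functions. We write $|\Omega|$ for the area of $\Omega$. A *convex body* is a compact convex set with non-empty interior.

For a bounded function $g$ on $[0,1]\times\mathbf X$ that is continuous in $p$, put
$$m(g):=\sup_{x}\ \min\bigl\{p(1-p)\|\Phi(p,x)\|^2:\ p\text{ is safe for }g(\cdot,x)\bigr\}.$$
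Let $\xi_\theta:=(\cos\theta,\sin\theta)$ and $g_\theta:=\langle\xi_\theta,\Phi\rangle$, and define
$$\mu_-(\theta):=m(g_\theta),\qquad \mu(\theta):=\lim_{\delta\downarrow0}\ \sup_{\|g-g_\theta\|_\infty\le\delta}m(g).$$
The function $\mu$ is upper semicontinuous. The function $\mu_-$ is lower semicontinuous, because a limit of safe forecasts is safe for the limiting function. Set
$$A:=\frac12\int_0^{2\pi}\mu\,d\theta,\qquad A_-:=\frac12\int_0^{2\pi}\mu_-\,d\theta.$$
We call $A$ the *critical area*. It is computed in §3.

We need the following results of Gage [5] and Gage and Li [6] (see also [2]). Let $\gamma$ be smooth, positive and $2\pi$-periodic, and let $\Omega_0$ be a convex body whose boundary is smooth and has positive curvature. There is a unique smooth family $(\Omega_t)_{0\le t<T}$ of such bodies that shrinks to a point as $t\to T$ and whose boundary moves inwards with speed $\frac12\gamma(\theta)\kappa$. Here $\xi_\theta$ is the outer normal and $\kappa$ is the curvature. Moreover, for every $\gamma$ some $\Omega_0$ shrinks homothetically.

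We call $(\Omega_t)$ a *$\gamma$-flow*. Since $\kappa$ is the derivative of $\theta$ with respect to arc length,
$$|\Omega_t|=|\Omega_0|-\frac t2\int_0^{2\pi}\gamma\,d\theta.\tag{3}$$
The algorithm follows a $\gamma$-flow backwards.

> **Curve-shortening algorithm**
>
> **Parameters:** a horizon $N$, a $\gamma$-flow with $T>1$, and a point $s_0\in\Omega_1$.
>
> FOR $n=1,\dots,N$:
> 1. Read $x_n$.
> 2. Let $u$ be the signed distance to the boundary of $\Omega_{1-n/N}$, negative inside.
> 3. Define $S$ by (2), with $s:=s_0+R_{n-1}/\sqrt N$ and $\phi:=\Phi(\cdot,x_n)/\sqrt N$.
> 4. Among the forecasts safe for $S$, output one that minimizes $p(1-p)\|\Phi(p,x_n)\|^2$.
> 5. Read $y_n$.

Its guarantee is proved in Appendix A.

**Theorem 1.** *Let $\Omega$ be a convex body with $|\Omega|>A$.*

*(i) For a suitable flow and a suitable $s_0\in\Omega$, and for all large $N$, the curve-shortening algorithm ensures*
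$$R_n\in\sqrt N\,(\Omega-s_0),\qquad n=0,\dots,N.$$

*(ii) If $\Omega=-\Omega$ and $|\Omega|>\frac12\int_0^{2\pi}\max(\mu(\theta),\mu(\theta+\pi))\,d\theta$, one can take $s_0=0$.*

*(iii) For every $\epsilon>0$ there are a convex body $\Omega^*$ with $|\Omega^*|<A+\epsilon$, a number $N_0$, and a single strategy that ensures $R_N\in\sqrt{N+N_0}\,\Omega^*$ for all $N$.*

## 3 Critical areas

The three cases of the next lemma cover resolution, calibration, and a class of tests that combine the two. The proof is in Appendix C.

**Lemma 2.**

*(a) If $\Phi(p,x)=\Phi(x)$ does not depend on $p$ and has compact range, then $A$ is the area of*
$$\Sigma:=\{t\Phi(x):\ x\in\mathbf X,\ |t|\le\tfrac12\}.$$

*(b) If $\mathbf X$ is finite and $\Phi$ never vanishes, then $A=A_-$.*

*(c) Suppose that $\mathbf X$ is a compact metric space, $\Phi$ is continuous, and $\det(\Phi(p,x),\Phi(p',x))>0$ whenever $p<p'$. Then $A=A_-$, and both equal the area of*
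$$\{t\sqrt{p(1-p)}\,\Phi(p,x):\ x\in\mathbf X,\ p,t\in[0,1]\}.$$

The requirement $\Phi\ne0$ in (b) loses no generality. If $\Phi(p,x)=0$, Forecaster can answer $x$ by $p$ without changing the errors, so $x$ can be deleted from $\mathbf X$.

If there are no data and $\Phi=(f,g)$ is continuously differentiable and satisfies (c), then
$$A=\frac12\int_0^1p(1-p)\bigl(f(p)g'(p)-f'(p)g(p)\bigr)\,dp.\tag{4}$$

Together with the lower bounds of §6, Theorem 1 gives our main result.

**Corollary 1 (area law).** *Suppose that one of the cases of Lemma 2 holds, and let $\Omega$ be any convex body. Let $\lambda_N$ be the infimum of the $\lambda>0$ such that Forecaster can keep $R_0,\dots,R_N$ in some translate of $\lambda\Omega$, chosen in advance. Then*
$$\lim_{N\to\infty}\frac{|\lambda_N\Omega|}{N}=A.$$
*In case (a), $|\lambda_N\Omega|\ge AN$ for every $N$, and if $\Omega=-\Omega$ the limit remains $A$ when translations are forbidden. In particular,*
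$$V_N^2\ge AN/\pi\ \text{ for all }N,\qquad V_N^2/N\to A/\pi.$$
*In cases (b) and (c), all limit points of $V_N^2/N$ lie in $[A/\pi,\,2A/\pi]$.*

**Proof.** The lower bounds follow from Theorem 5 in case (a) and from Theorem 6 in the other cases. The upper bounds follow from Theorem 1. The threshold in its part (ii) is always at most $2A$, and it equals $A$ in case (a), where $\mu$ is $\pi$-periodic. ∎

## 4 The value of the game in RKHS

Let $\mathcal F$ be a reproducing kernel Hilbert space (RKHS) on $[0,1]\times\mathbf X$ with kernel $\mathbf K$, and let $\Phi(p,x):=\mathbf K((p,x),\cdot)$. Then $\|R_N\|$ is the largest error over the unit ball of $\mathcal F$. In this section $\mathbf X$ is a compact metric space and $\mathbf K$ is continuous. By (1),
$$V_N^2\le\sigma^2N,\qquad \sigma^2:=\max_{p,x}\,p(1-p)\|\Phi(p,x)\|^2.$$
Let $E$ be the set of pairs $(p,x)$ at which this maximum is attained.

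**Theorem 2.** *If some $f\in\mathcal F$ has no zero in $E$, then $\limsup_N V_N^2/N<\sigma^2$. If there is no such $f$ and $\mathbf K$ depends only on the data, then $V_N^2=\sigma^2N$ for all $N$.*

The first case includes every universal kernel (one whose RKHS is dense in the continuous functions). It also includes every kernel with positive values, such as the Gaussian and Fermi–Sobolev kernels of [18].

**Proof.** In the second case Reality I can always choose $x_n$ with $\Phi(x_n)\perp R_{n-1}$ and $\|\Phi(x_n)\|=2\sigma$. Reality II makes $|y_n-p_n|\ge\frac12$, so $\|R_n\|^2$ grows by at least $\sigma^2$ on each round.

In the first case, rescale so that $\sigma=1$ and $f=\langle e,\Phi\rangle$ with $\|e\|=1$. By compactness there is $\eta\in(0,1)$ such that every $(p,x)$ satisfies
$$p(1-p)\|\Phi\|^2\le1-\eta\qquad\text{or}\qquad p(1-p)f^2\ge\eta.\tag{5}$$
Fix $w_0\in(\sqrt{1-\eta},1)$ and a smooth function $\chi$ that equals $1$ on $[-w_0,w_0]$ and $0$ outside $[-1,1]$. Let $\psi_0$ be smooth and convex, zero on $[-1,1]$ and positive elsewhere, with $\psi_0''$ compactly supported. With $G$ a standard Gaussian variable, put
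$$\psi(w,t):=\chi(w)\,\mathbb E\,\psi_0\bigl(w+\sqrt{\eta(1-t)}\,G\bigr),\qquad 0\le t\le1.$$
This function has bounded derivatives, $\psi(\cdot,1)=0$, and $\psi(0,0)>0$. For $|w|<w_0$,
$$\psi_{ww}\ge0,\qquad \psi_t+\tfrac\eta2\psi_{ww}=0.\tag{6}$$

For a small $\epsilon>0$ let $u_t(s):=\|s\|^2-t-\epsilon\psi(\langle s,e\rangle,t)$, and put $s_n:=R_n/\sqrt N$. On round $n$ Forecaster plays a safe forecast $p$ for (2), with $u=u_{n/N}$, $s=s_{n-1}$ and $\phi=\Phi(\cdot,x_n)/\sqrt N$. Lemma 1 gives
$$u_{n/N}(s_n)-u_{(n-1)/N}(s_{n-1})\le\frac1N\Bigl[p(1-p)\|\Phi\|^2-1-\epsilon\bigl(\psi_t+\tfrac12p(1-p)f^2\psi_{ww}\bigr)\Bigr]+CN^{-3/2}.$$
Here $C$ is a constant, and the derivatives are evaluated at $w=\langle s_{n-1},e\rangle$, $t=n/N$.

We show by induction on $n$ that the bracket is non-positive when $\epsilon$ is small and $N$ is large. This is clear under the first alternative in (5).

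Under the second alternative $0<p<1$, so $S(p)=0$. Hence $\Phi$ is orthogonal to the mean of $\nabla u$ over the segment in Lemma 1, and this mean is $2s_{n-1}+O(\epsilon+N^{-1/2})$. Also $f^2\ge\eta\|\Phi\|^2$, so the component of $e$ orthogonal to $\Phi$ has norm at most $\sqrt{1-\eta}$. The inductive hypothesis gives $\|s_{n-1}\|^2\le1+O(\epsilon+N^{-1/2})$. Therefore
$$|w|\le\sqrt{1-\eta}+O(\epsilon+N^{-1/2})<w_0,$$
and (6) shows that the bracket is non-positive.

Summing over $n$, we obtain $\|s_N\|^2\le1-\epsilon\psi(0,0)+CN^{-1/2}$. ∎

The next two theorems measure the gain. Their lower bounds come from the area law. Suppose that $\mathbf K$ depends only on the data, and let $f,g\in\mathcal F$ be orthonormal. The pair of errors for $f$ and $g$ is an orthogonal projection of $R_N$, so Corollary 1 gives
$$V_N^2\ge A(f,g)\,N/\pi\qquad\text{for all }N,\tag{7}$$
where $A(f,g)$ is the critical area of the feature mapping $(f,g)$.

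**Theorem 3.** *Suppose that $\|\Phi\|\equiv1$, and let $\omega:=\arccos\min\mathbf K$ be the largest angle between two feature vectors. For an absolute constant $C$,*
$$\limsup_{N\to\infty}\frac{V_N^2}N\le\frac{\omega}{4\pi}\bigl(1+C\omega^{1/4}\bigr).$$
*If, in addition, $\mathbf K$ depends only on the data and $\mathbf X$ is connected, then for every $N$*
$$\frac{V_N^2}N\ge\frac{\sin2\omega'}{8\pi},\qquad \omega':=\min(\omega,\pi/4).$$

For resolution on a connected data space, the minimax constant is thus within universal factors of $\omega$, and it is asymptotic to $\omega/(4\pi)$ as $\omega\to0$. For example, take a Gaussian kernel of width $b$ on a connected set of diameter $D$. The constant is asymptotic to $D/(4\pi b)$ as $b\to\infty$, in any dimension, whereas $\sigma^2=1/4$ for all $b$.

**Proof.** The upper bound is proved in Appendix B. For the lower bound assume $\omega>0$, and let $x_0$ belong to a pair attaining $\omega$. Let $\mathbf X'$ be the connected component of $x_0$ in the closed set of those $x$ for which the angle between $\Phi(x)$ and $\Phi(x_0)$ is at most $\omega'$.

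Some $x_1\in\mathbf X'$ has angle exactly $\omega'$. This is obvious if the closed set is all of $\mathbf X$. Otherwise it holds because every component of a proper closed subset of a continuum meets the boundary of that subset [13, Chapter V].

Project onto the plane spanned by $\Phi(x_0)$ and $\Phi(x_1)$, with coordinates in which these vectors are $(1,0)$ and $(\cos\omega',\sin\omega')$. The projection of $\Phi(\mathbf X')$ is connected, and its first coordinate is at least $\cos\omega'$. So the set $\Sigma$ of Lemma 2(a) contains the triangle with vertices $0$, $\frac12(\cos\omega',0)$ and $\frac12(\cos\omega',\sin\omega')$, together with its reflection in the origin. Their total area is $\frac18\sin2\omega'$, and (7) applies. ∎

The Fermi–Sobolev norm on $[0,1]$ is given by $\|f\|^2=(\int_0^1f)^2+\int_0^1(f')^2$. It satisfies $\sup|f|\le\frac2{\sqrt3}\|f\|$ [18, §3].

**Theorem 4.** *Let $\mathbf X\subseteq[0,1]$ be compact, with Lebesgue measure $\ell$, and let $\mathbf K$ be the Fermi–Sobolev kernel applied to the data. Then*
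$$\frac{\sqrt\ell}{4\pi}\le\inf_N\frac{V_N^2}N\le\limsup_{N\to\infty}\frac{V_N^2}N\le\frac52\sqrt\ell.$$
*In particular, $V_N=o(\sqrt N)$ if and only if $\mathbf X$ is a null set.*

**Proof.** If $\ell>0$, let $g$ have mean zero and derivative $\ell^{-1/2}\mathbb I_{\mathbf X}$, where $\mathbb I$ denotes an indicator function. The functions $1$ and $g$ are orthonormal, and $g(\mathbf X)$ is an interval of length $\sqrt\ell$. Hence $A(1,g)=\sqrt\ell/4$, and (7) gives the lower bound.

For the upper bound, cover $\mathbf X$ by finitely many disjoint closed intervals $I_j\subseteq[0,1]$, with left endpoints $a_j$ and lengths $\ell_j$. We can make $\alpha:=(\sum_j\ell_j)^{1/2}\in(0,1]$ arbitrarily close to $\sqrt\ell$.

On the rounds with $x_n\in I_j$ run a separate copy of K29\* with the feature mapping
$$x\mapsto(\sqrt\alpha,\ \mathbb I_{[a_j,x]})\in\mathbb R\oplus L^2(I_j),$$
whose squared norm is at most $2\alpha$. Write its error vector after $N_j$ such rounds as $(\sqrt\alpha\,W_j,Z_j)$. By (1), $\|Z_j\|^2\le\alpha N_j/2$.

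Whenever $\alpha|W_j|>\sqrt{\ell_j}\,\|Z_j\|+\alpha$, the function used by K29\* has the sign of $W_j$ on all of $[0,1]$. The forecast is then the corresponding endpoint, and $|W_j|$ does not increase. It follows that $|W_j|\le\sqrt{\ell_jN_j/(2\alpha)}+2$ at all times. By the Cauchy–Schwarz inequality, $\sum_j|W_j|\le\sqrt{\alpha N/2}+O(1)$.

The $Z_j$ have disjoint supports, so for $\|f\|\le1$
$$\sum_{n=1}^N(y_n-p_n)f(x_n)=\sum_jf(a_j)W_j+\Bigl\langle f',\sum_jZ_j\Bigr\rangle_{L^2}\le\Bigl(\frac2{\sqrt3}+1\Bigr)\sqrt{\frac{\alpha N}2}+O(1).$$
Finally, $\frac12(1+2/\sqrt3)^2<\frac52$. ∎

## 5 Informal discussion

### An uncertainty relation

The error for the test function $1$ stays bounded if $p_n=y_{n-1}$, and the error for the test function $p$ vanishes if $p_n=0$. Corollary 1, applied to rectangles, says exactly how far these two goals conflict. On the scale $\sqrt N$, the range of either error can be made as short as we like, but the product of the two lengths cannot go below (4), which is $1/12$ for this pair. The Wronskian in (4) plays the part of the commutator in Heisenberg's relation.

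For resolution the relation is non-asymptotic. Let $\mathbf X=[0,1]$ and $\Phi(x)=(1,x)$, so that $A=1/4$. Any guarantee of the form
$$\Bigl|\sum_{n=1}^N(y_n-p_n)\Bigr|\le a,\qquad\Bigl|\sum_{n=1}^N(y_n-p_n)x_n\Bigr|\le b$$
must have $ab\ge N/16$, and the constant $1/16$ is best possible.

### Containment and area

In case (a) of Lemma 2, the bound (1) places $R_N/\sqrt N$ in the smallest disc centred at the origin that contains $\Sigma$. The minimax disc has the same area as $\Sigma$.

The gap is a property of K29\* itself, and not only of its analysis. Let $\Phi(x)=(\cos x,\sin x)$ for $x\in[0,\pi/2]$. Reality starts with $x_1=0$ and $y_1=1$, and then keeps $R_n$ in the closed fourth quadrant. To do so she chooses $\Phi(x_{n+1})\perp R_n$. K29\* answers $1/2$, and she turns $R_n$ through an angle of at most $\pi/4$ in whichever direction she needs. This gives $\|R_N\|^2=N/4$, whereas $V_N^2\sim N/8$.

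The appearance of area can be traced to the proof of Theorem 3 in [18]. That proof considers a chord of length $L$ in a circle, and the point dividing it in the ratio $p:(1-p)$. As the chord slides round, this point traces a circle whose area is smaller by $\pi p(1-p)L^2$. Holditch [8] observed in 1858 that the loss of area is the same for other convex curves. Theorem 5 below is a one-sided version of his observation, in which the length of the chord depends on its direction and Forecaster chooses the ratio.

### What remains open

When $\Phi$ depends on $p$, the flow need not be symmetric. The area law is then exact for the best placement of the region, but for a disc centred at the origin it determines $V_N$ only up to a factor of $\sqrt2$. We also do not know the exact constant for the Fermi–Sobolev kernel or for a Gaussian kernel of fixed width on $[0,1]$.

## 6 Optimality of the curve-shortening algorithm

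In this section $\mathcal H=\mathbb R^2$ again. For resolution the lower bound has no error term.

**Theorem 5.** *Suppose that $\Phi$ does not depend on $p$ and has compact range. If $\Omega$ is compact and convex and Forecaster can ensure $R_N\in\Omega$, then $|\Omega|\ge AN$.*

**Proof.** Let $\mathcal T\Omega$ be the set of points from which Forecaster can reach $\Omega$ in one round. A point belongs to $\mathcal T\Omega$ if and only if, for every $x$, it lies on a translate of the segment $[0,\Phi(x)]$ contained in $\Omega$. Thus
$$\mathcal T\Omega=\bigcap_x\Bigl(\bigl(\Omega\cap(\Omega-\Phi(x))\bigr)+[0,\Phi(x)]\Bigr)$$
is a compact convex subset of $\Omega$. By assumption $0\in\mathcal T^N\Omega$. It is therefore enough to prove that $|\Omega|-|\mathcal T\Omega|\ge A$ whenever $\mathcal T\Omega\ne\emptyset$.

Let $\Omega'$ be the closed $\epsilon$-neighbourhood of $\Omega$. Choose a smooth convex body $C$ of positive curvature that contains $\mathcal T\Omega$ and lies in its $\epsilon$-neighbourhood. For every $x$, every point of $C$ lies on a translate of $[0,\Phi(x)]$ contained in $\Omega'$.

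Let $q(\theta)$ be the boundary point of $C$ with outer normal $\xi_\theta$. The tangent line at $q(\theta)$ meets $\Omega'$ in a segment
$$\{q(\theta)+t\xi_{\theta+\pi/2}:\ -l_-(\theta)\le t\le l_+(\theta)\}.$$
Its length is at least $\|\Phi(x)\|$ whenever $\Phi(x)\perp\xi_\theta$. Hence $l_++l_-\ge2r$, where $r(\theta)$ is the radial function of $\Sigma$ in the direction $\xi_{\theta+\pi/2}$.

The map $(\theta,t)\mapsto q(\theta)+t\xi_{\theta+\pi/2}$ has Jacobian $|t|$, and it takes each of the sets $\{t>0\}$ and $\{t<0\}$ bijectively onto the complement of $C$. This gives Mamikon's tangent-sweep formula [1],
$$|\Omega'|-|C|=\frac12\int l_+^2\,d\theta=\frac12\int l_-^2\,d\theta.$$
Averaging the two expressions, we obtain
$$|\Omega'|-|C|\ge\frac18\int(l_++l_-)^2\,d\theta\ge\frac12\int r^2\,d\theta=|\Sigma|=A.$$
Now let $\epsilon\to0$. ∎

When $\Phi$ does not depend on $p$, the vector $R_N$ is affine in the forecasts. By Jensen's inequality, replacing a randomized strategy by its mean does not increase $\mathbb E\|R_N\|$ on any fixed sequence of data and observations (the same reduction is used in [9]). Our lower bounds on $V_N$ for resolution therefore also hold for the worst-case expected error of randomized forecasters.

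For general $\Phi$ the shape of the region has to be fixed as $N\to\infty$. Indeed, when there are no data, a constant forecast keeps the errors on a segment.

**Theorem 6.** *Let $\Omega$ be compact and convex. If for infinitely many $N$ Forecaster can ensure that $R_N$ lies in a translate of $\sqrt N\,\Omega$ chosen in advance, then $|\Omega|\ge A_-$.*

**Proof.** We construct a limiting family of convex sets, bound the speed at which it shrinks, and integrate.

*The limiting family.* For compact convex $C$, let $\mathcal T_NC\subseteq C$ be the closed convex hull of
$$\{s:\ \forall x\ \exists p\ \forall y\quad s+(y-p)\Phi(p,x)/\sqrt N\in C\}.$$
For the $N$ in the statement, $\mathcal T_N^N\Omega\neq\emptyset$. By Blaschke's theorem, the non-empty compact convex subsets of $\Omega$ form a compact space in the Hausdorff metric. For $t\in[0,1]$, let $C_t$ be the limit of $\mathcal T_N^{\lfloor tN\rfloor}\Omega$ along a fixed free ultrafilter on the set of these $N$. The sets $C_t$ are non-empty and decrease from $C_0=\Omega$.

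Let $h_t(\theta):=\max_{s\in C_t}\langle s,\xi_\theta\rangle$. We use the following standard facts [16]. The distribution $\nu_t:=h_t+h_t''$ is a non-negative measure. At almost every $\theta$ the function $h_t$ has a second-order Taylor expansion, in which $h_t+h_t''$ equals the density $\rho_t(\theta)$ of the absolutely continuous part of $\nu_t$. Finally, Minkowski's inequality states that
$$\frac12\int h_{t'}\,d\nu_t\ge\sqrt{|C_t|\,|C_{t'}|},\qquad\text{with equality for }t'=t.\tag{8}$$

*The speed.* Fix $t<1$ and a point $\theta$ at which $h_t$ has such an expansion and $\mu_-(\theta)>0$. We claim that
$$\liminf_{\tau\downarrow0}\frac{h_t(\theta)-h_{t+\tau}(\theta)}\tau\ge\frac{\mu_-(\theta)}{2\rho_t(\theta)},\tag{9}$$
where the right-hand side is $\infty$ if $\rho_t(\theta)=0$.

Take orthonormal coordinates $(w,z)$ with the $z$-axis along $\xi_\theta$ and the origin at the point of $C_t$ with outer normal $\xi_\theta$. The Taylor expansion becomes
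$$\max_{C_t}(z+\lambda w)=\tfrac12\rho_t(\theta)\lambda^2+o(\lambda^2),\qquad\lambda\to0.$$

Fix positive numbers $r$ and $\kappa$ with $r^2<\mu_-(\theta)$ and $\kappa\rho_t(\theta)<1$. Choose $x$ such that every forecast safe for $g_\theta(\cdot,x)$ has $p(1-p)\|\Phi(p,x)\|^2>r^2$, and write $\Phi(\cdot,x)=(\Phi_w,\Phi_z)$. These safe forecasts lie in $(0,1)$, so they are zeros of $\Phi_z=g_\theta(\cdot,x)$. The compact set
$$P:=\{p:\ p(1-p)\Phi_w(p)^2\le r^2\}$$
therefore contains none of them. Hence $\max_y(y-p)\Phi_z(p)\ge2\eta$ on $P$, for some $\eta>0$.

Choose $\delta\in(0,\eta/c]$ so small that $z+\lambda w\le\lambda^2/(2\kappa)$ on $C_t$ for all $|\lambda|\le\delta$. Let $F_0$ be a smooth even function with
$$F_0(0)=0,\qquad F_0''(0)=\kappa,\qquad 0\le F_0''\le\kappa\,\mathbb I_{[-\delta/\kappa,\,\delta/\kappa]}.$$
Comparing second derivatives shows that $F_0(w)\le\max_{|\lambda|\le\delta}(\lambda w-\lambda^2/(2\kappa))$. So $z+F_0(w)\le0$ on $C_t$.

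With $G$ a standard Gaussian variable, put
$$F(w,\tau):=\mathbb E\,F_0(w+r\sqrt\tau\,G),\qquad u_\tau(w,z):=z+F(w,\tau).$$
The function $F$ is even and convex in $w$ and has bounded derivatives. It satisfies $|F_w|\le\delta$ and $F_\tau=\frac12r^2F_{ww}$. Uniformly in $s$, $p$ and $\tau\ge0$, we have
$$\max_y u_\tau\bigl(s+(y-p)\Phi(p,x)/\sqrt N\bigr)\ge u_{\tau+1/N}(s)-O(N^{-3/2}).\tag{10}$$
Indeed, if $p\in P$, a suitable $y$ increases $u_\tau$ by at least $\eta/\sqrt N$, whereas $u_{\tau+1/N}-u_\tau=O(1/N)$. If $p\notin P$, average over $y=1,0$ with weights $p,1-p$. The first-order term vanishes, and the second-order term is at least $r^2F_{ww}/(2N)=F_\tau/N$.

Since $u_{\tau+1/N}$ is convex, (10) implies
$$\max_{\mathcal T_NC}u_{\tau+1/N}\le\max_Cu_\tau+O(N^{-3/2}).$$
Iterating and passing to the limit, we obtain $\max_{C_{t+\tau}}u_\tau\le\max_{C_t}u_0\le0$. So on $C_{t+\tau}$
$$z\le-F(0,\tau)=-\tfrac12r^2\kappa\tau+o(\tau).$$
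Letting $r^2\uparrow\mu_-(\theta)$ and $\kappa\uparrow1/\rho_t(\theta)$ proves (9).

*Integration.* The functions $\int h_t\,d\theta$ and $|C_t|$ are non-increasing, so both have finite derivatives at almost every $t$. Fix such a $t$. By (9) and Fatou's lemma, the finiteness of the first derivative forces $\rho_t>0$ almost everywhere on $\{\mu_->0\}$. A second application of Fatou's lemma, followed by (8), gives
$$A_-=\int_{\{\mu_->0\}}\frac{\mu_-}{2\rho_t}\,\rho_t\,d\theta\le\liminf_{\tau\downarrow0}\int\frac{h_t-h_{t+\tau}}\tau\,d\nu_t\le\lim_{\tau\downarrow0}\frac{2|C_t|-2\sqrt{|C_t|\,|C_{t+\tau}|}}{\tau}=-\frac{d|C_t|}{dt}.$$
Since $|C_t|$ is monotone, integrating over $[0,1]$ yields $A_-\le|C_0|-|C_1|\le|\Omega|$. ∎

## Appendix A. Proof of Theorem 1

We first analyze one round.

**Lemma 3.** *Let $(\Omega_t)$ be a $\gamma$-flow with $\gamma>\mu$, and let $0<t_1<T$. The following holds for all large $N$. Let $0\le t\le t_1-1/N$, $s\in\Omega_{t+1/N}$ and $x\in\mathbf X$. Choose $p$ as in step 4 of the algorithm, with $u$ the signed distance $u_t$ to $\partial\Omega_t$. Then $s+(y-p)\Phi(p,x)/\sqrt N\in\Omega_t$ for both $y$.*

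**Proof.** There are $\delta,\eta>0$ such that, for all $\theta$ and $g$,
$$\|g-g_\theta\|_\infty\le\delta\quad\Longrightarrow\quad m(g)\le\gamma(\theta)-\eta.\tag{11}$$
Otherwise, compactness of the circle would give a $\theta$ and functions $g_k\to g_\theta$ with $\limsup_k m(g_k)\ge\gamma(\theta)>\mu(\theta)$, which is impossible.

The function $u_t(s)$ is smooth in $(s,t)$ in a neighbourhood of the compact set $\{(s,t):s\in\partial\Omega_t,\ 0\le t\le t_1\}$. At a boundary point with outer normal $\xi_\theta$ and curvature $\kappa$,
$$\nabla u_t=\xi_\theta,\qquad \nabla^2u_t[\phi,\phi]\le\kappa\|\phi\|^2,\qquad \partial_tu_t=\tfrac12\gamma(\theta)\kappa.$$
The curvature is bounded away from $0$ and $\infty$, and all the estimates below are uniform.

If $u_t(s)\le-c/\sqrt N$, no move can leave $\Omega_t$. Otherwise $s$ is within $c/\sqrt N$ of a point of $\partial\Omega_t$, and we let $\theta$ and $\kappa$ refer to this point. Since $u_{t+1/N}(s)\le0$,
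$$u_t(s)\le-\frac{\gamma(\theta)\kappa-o(1)}{2N}.$$

As a function of $(p,x)$, the quantity $\sqrt N\,S(p)$ is the inner product of $\Phi(p,x)$ with the mean of $\nabla u_t$ over the segment in Lemma 1. It therefore differs from $g_\theta$ by $o(1)$. By (11), the chosen forecast satisfies $p(1-p)\|\Phi(p,x)\|^2\le\gamma(\theta)-\eta$. Lemma 1 now bounds the value of $u_t$ after the move by
$$\frac{-\gamma(\theta)\kappa+(\gamma(\theta)-\eta)\kappa+o(1)}{2N},$$
which is negative for large $N$. ∎

### Proof of the theorem

(i) Since $\mu$ is bounded and upper semicontinuous, there is a smooth $\gamma>\mu$ with $\frac12\int\gamma$ as close to $A$ as we like. Choose it so that $\frac12\int\gamma<|\Omega|$. Then choose a smooth convex body $\Omega_0\subseteq\Omega$ of positive curvature with $|\Omega_0|>\frac12\int\gamma$. By (3), $T>1$. For any $s_0\in\Omega_1$, Lemma 3 and induction give $s_0+R_n/\sqrt N\in\Omega_{1-n/N}\subseteq\Omega$.

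(ii) In this case $\gamma$ can be chosen $\pi$-periodic and $\Omega_0$ symmetric. By uniqueness of the flow, $\Omega_1$ is symmetric, so it contains $0$.

(iii) Choose $\gamma>\mu$ with $\frac12\int\gamma<A+\epsilon$, and take a homothetically shrinking $\gamma$-flow. After translation and scaling it has the form $\Omega_t=\sqrt{1-t}\,\Omega^*$ with $0\in\Omega^*$. By (3), $|\Omega^*|=\frac12\int\gamma$. Apply Lemma 3 with $t=0$ and multiply by $\sqrt N$. For all $N$ greater than some $N_0$, Forecaster can get from any point of $\sqrt{N-1}\,\Omega^*$ into $\sqrt N\,\Omega^*$ in one round. Since $R_0=0\in\sqrt{N_0}\,\Omega^*$, the claim follows by induction. ∎

## Appendix B. Proof of the upper bound in Theorem 3

For $\omega>1$ the bound follows from (1) if $C\ge3$. For $\omega=0$ the mapping $\Phi$ is constant and $V_N\le1$. Assume $0<\omega\le1$.

Fix a feature vector $e$. Let $L$ be the linear operator that multiplies $e$ by $\omega^{-1/2}$ and is the identity on $e^\perp$, and put $\Psi:=L(\Phi-e)$. The range of $\Phi$ has diameter at most $\omega$, and $-\omega^2/2\le\langle\Phi-e,e\rangle\le0$. So the closed convex hull $D$ of the range of $\Psi$ has diameter at most $d:=\omega(1+\omega)$. It also contains $0$.

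Let $W:=\sum(y_n-p_n)$ and $Z:=\sum(y_n-p_n)\Psi(p_n,x_n)$. The error vector is $R=We+L^{-1}Z$, so
$$\|R\|\le(1+\sqrt\omega)\sqrt{W^2+\|Z\|^2}.\tag{12}$$
Forecaster will play in phases, narrowing the range of $W$ as $\|Z\|$ grows.

*One phase.* Let $B\ge1$, and suppose that $|W|\le B+\frac12$ at the start. We show that Forecaster can preserve this inequality while ensuring that the increment $Z'$ of $Z$ over the first $k$ rounds satisfies
$$\|Z'\|\le\frac{dk}{16B}+d\sqrt k+4Bd.\tag{13}$$

Put
$$\alpha(W):=2B-\frac{(B-W)^2}{4B},\qquad\beta(W):=2B-\frac{(B+W)^2}{4B}.$$
Both lie in $(0,2B]$. At the start of a round, choose $a,b\in D$ to minimize the norm $U$ of
$$Q:=Z'-\alpha(W)a+\beta(W)b.$$
The minimum is attained by weak compactness, and initially $U=0$. By optimality, $a$ maximizes $\langle Q,\cdot\rangle$ on $D$ and $b$ minimizes it.

Let $q(w):=((B-w)a+(B+w)b)/(2B)$, which belongs to $D$ for $|w|\le B$. Keep $a$ and $b$ fixed during the round. By the identity $(y-p)^2=p(1-p)+(1-2p)(y-p)$, the round changes $Q$ to
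$$Q+(y-p)\bigl(\Psi(p,x)-q(W+\tfrac12-p)\bigr)+\frac{p(1-p)}{4B}(a-b).\tag{14}$$

Consider $S(p):=\langle Q,\Psi(p,x)-q(W+\frac12-p)\rangle$ on the non-empty interval of those $p\in[0,1]$ for which $|W+\frac12-p|\le B$. If the right endpoint of this interval is less than $1$, then $q=a$ and $S\le0$ there. If the left endpoint is greater than $0$, then $q=b$ and $S\ge0$ there. So the interval contains a forecast safe for $S$, and Forecaster plays it.

This forecast preserves $|W|\le B+\frac12$. By (14), the new value of $U$ is at most $\sqrt{U^2+d^2}+d/(16B)$. By induction, $U\le d\sqrt k+dk/(16B)$ after $k$ rounds, which gives (13).

*The schedule.* Put $\rho:=\sqrt{dN/(4\pi)}$ and $J:=\lceil\omega^{-1/4}\rceil$. For $j=1,\dots,J$, phase $j$ uses $B=B_j$ and lasts $k_j$ rounds, where
$$B_j:=\rho\sqrt{1-(j-1)^2/J^2},\qquad k_j:=\Bigl\lceil\frac{16\rho B_j}{Jd}\Bigr\rceil.$$
For large $N$ all the $B_j$ are at least $1$. The sum $\sum_jB_j\rho/J$ is an upper Riemann sum for the area of a quarter of a disc of radius $\rho$. Hence
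$$\sum_jk_j\ge\frac{16}d\cdot\frac{\pi\rho^2}4=N,$$
so the phases suffice for the whole game.

Between phases $j$ and $j+1$ there is a pause, which lasts as long as $|W|>B_{j+1}$. During the pause Forecaster plays $1$ if $W>0$ and $0$ if $W<0$. Each such round either changes nothing, or reduces $|W|$ by $1$ and moves $Z$ by at most $d$. So a pause moves $Z$ by at most $d(\rho+1)$.

Throughout phase $j$ and the pause after it we have $|W|\le B_j+\frac12$. By (13), and since $d\sqrt N=\rho\sqrt{4\pi d}$, we also have
$$\|Z\|\le\frac{j\rho}J+J\bigl(d\sqrt N+5d\rho+2d\bigr)\le\frac{(j-1)\rho}J+O(\omega^{1/4})\rho,$$
with an absolute implied constant. The vector $(B_j,(j-1)\rho/J)$ has length $\rho$. So (12) gives $\|R_N\|\le\rho\,(1+O(\omega^{1/4}))+1$, and $\rho^2/N=\omega(1+\omega)/(4\pi)$. ∎

## Appendix C. Proof of Lemma 2

(a) The radial function of $\Sigma$ in the direction $\xi_{\theta+\pi/2}$ is
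$$r(\theta)=\tfrac12\max\{\|\Phi(x)\|:\ \Phi(x)\perp\xi_\theta\},$$
with $\max\emptyset:=0$. It is enough to show that $\mu=r^2$.

If $\Phi(x)\perp\xi_\theta$, the only forecast safe at $x$ for $g_\theta+\delta(\frac12-p)$ is $\frac12$. Hence $\mu\ge r^2$.

Conversely, let $\|g-g_\theta\|_\infty\le\delta$. Every $x$ with $|\langle\xi_\theta,\Phi(x)\rangle|>\delta$ has a safe endpoint and contributes $0$ to $m(g)$. Every other $x$ contributes at most $\frac14\|\Phi(x)\|^2$. Letting $\delta\to0$ and using compactness of the range, we obtain $\mu\le r^2$.

(b), (c) Call a safe forecast $p$ for a function $S$ *stable* if every continuous function uniformly close to $S$ has a safe forecast close to $p$. The following safe forecasts are stable:

- $0$ if $S(0)<0$, and $1$ if $S(1)>0$;
- an interior zero that is not a local extremum of $S$;
- a safe forecast that is unique.

Suppose that, for a given $\theta$ and every $x$, the minimum in the definition of $m(g_\theta)$ is attained at a stable forecast. Then $\mu(\theta)=\mu_-(\theta)$. To see this, take $g_k\to g_\theta$ with $m(g_k)\to\mu(\theta)$, and data $x_k$ attaining $m(g_k)$ to within $1/k$. Passing to a subsequence, we may assume that $x_k\to x$. Then $g_k(\cdot,x_k)\to g_\theta(\cdot,x)$ uniformly, and stability gives $\mu(\theta)\le\mu_-(\theta)$.

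In case (b), choose a continuous polar angle of $\Phi(\cdot,x)$ for each $x$. A real function on an interval has only countably many local extreme values. So for all but countably many $\theta$, every zero of every $g_\theta(\cdot,x)$ is interior and is not a local extremum. For these $\theta$ all safe forecasts are stable, and therefore $A=A_-$.

In case (c), $S=g_\theta(\cdot,x)$ has at most one zero. If $S(0)<0$ or $S(1)>0$, a stable endpoint attains the minimum, which is $0$. Otherwise the safe forecast is unique. Thus $\mu=\mu_-$.

Finally, in case (c) the vector $\Phi(\cdot,x)$ turns counterclockwise through an angle less than $\pi$. So the minimum at $x$ is positive exactly when $\Phi(p,x)$ is a positive multiple of $\xi_{\theta+\pi/2}$ for some $p\in(0,1)$, and it is then attained at this $p$. Hence $\sqrt{\mu(\theta)}$ is the radial function, in the direction $\xi_{\theta+\pi/2}$, of the set described in (c). The area of that set is therefore $\frac12\int\mu\,d\theta=A$. ∎
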